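# Optimal Hessian Adjustment for Optimization Transfer with Convex Penalizations

Claude

*Autonomous unpublished manuscript*

## Abstract

The generic iterative procedure (GIP) of Zhou and Cheng replaces a convex penalization by a smooth surrogate. It then majorizes the surrogate by its own Taylor model, with the Hessian multiplied by a factor $\kappa$. We ask how small $\kappa$ can be when the surrogate is chosen optimally among all functions within $\mu$ of the penalization. Classical smoothing gives $\kappa=O(\mu^{-2})$. We prove that the optimal order is $\mu^{-1}$, and we identify the coefficient. For every symmetric domain and every symmetric set of allowed slopes, it is the vector balancing constant of the pair, up to logarithmic factors in the dimension. The upper bound uses a new smoothing based on the Wills functional, together with a mixing of surrogates across scales. The lower bound uses martingales. For $l_q$ geometry with $1<q\le\infty$, we determine the optimal factor up to constants at all accuracies and in all dimensions. We also show that the $l_q$ family is an optimal surrogate for the lasso.

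**Keywords:** Convex function, discrepancy, Gaussian width, optimization transfer, penalization, smoothing, Wills functional

## 1. Introduction

### 1.1 The Adjustment Factor Is Important

Zhou and Cheng minimize $L(w)+\lambda f(w)$ over a compact convex set $D\subset\mathbb R^n$, where $L$ is an $l_p$ loss and $f$ is convex. They treat $f$ in two layers. The first layer replaces $f$ by a smooth function $g$ with $f\le g\le f+\mu$. The second layer requires a constant $\kappa$ such that

$$g(v)\le g(w)+\langle\nabla g(w),v-w\rangle+\frac\kappa2 (v-w)^T\nabla^2g(w)(v-w)\qquad(v,w\in D).\tag{1}$$

They take $\kappa=1/(q-1)$ for the $l_q$ family and give no value for a general penalization. Yet $\kappa$ controls the speed of the method. For an under-determined least squares loss, the asymptotic linear rate is exactly $1-1/\kappa$ (Section 4.4). We therefore look for the least $\kappa$ that is compatible with accuracy $\mu$.

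### 1.2 Why New Surrogates

The usual surrogates fit (1) poorly. Take $f(w)=|w|$ on $[-1,1]$ and an even $g$. The choice $w=1$, $v=-1$ forces $\kappa\ge g'(1)/g''(1)$. This ratio is infinite for the Huber function and for convolution with a mollifier of small support. It equals $\frac\mu2\sinh(2/\mu)$ for $\mu\log\cosh(w/\mu)$, and $1+\mu^{-2}$ for $\sqrt{w^2+\mu^2}$.

The best general bound that we know from earlier work comes from adding a ridge term to the Moreau envelope. If $f$ has Euclidean Lipschitz constant $\ell$ and $D$ has radius $r$, the resulting Hessian lies between multiples of $\mu/r^2$ and $\ell^2/\mu$. This gives $\kappa=O(\ell^2r^2/\mu^2)$.

### 1.3 Proposed Approach, Main Steps

We first construct *local* surrogates. A local surrogate has accuracy $s$, and its Hessian only has to control second differences up to size $s$. We obtain one from the log-Laplace transform of a Moreau envelope, after removing a large quadratic term whose removal preserves convexity.

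We then average local surrogates over all dyadic scales. The coarse scales receive small weights. They add little error, and they supply the curvature that accounts for distant kinks of $f$.

Finally, we prove lower bounds by running a martingale through a region where $f$ is constant. Inequality (1) forces the surrogate to be curved there, and this curvature accumulates into approximation error.

### 1.4 Summary of Contributions and Organization

- For Euclidean 1-Lipschitz penalizations, we achieve $\kappa$ of order $\omega(D)/\mu$ up to one logarithm, where $\omega$ is the Gaussian width (Theorem 1).
- For every symmetric geometry and all small $\mu$, the optimal $\kappa$ is the vector balancing constant divided by $\mu$, up to powers of $\log n$ (Theorem 2). Some logarithmic factor is unavoidable (Proposition 1).
- For $l_q$ geometry with $q>1$, we obtain matching bounds with no logarithms (Theorem 3). On the Euclidean ball, the answer is $\min\{\sqrt n/\mu,\ \mu^{-2}\}$.
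- For the lasso on the $l_1$ ball, the answer is $(\log n)/\mu$, and the $l_q$ family attains it (Theorem 4).

Section 2 reviews related work. Section 3 constructs the surrogates, and Section 4 proves the lower bounds and the characterization. Section 5 treats $l_q$ geometry, and Section 6 lists what remains open.

## 2. Related Work

The relevant work concerns optimization transfer, optimal smoothing, log-Laplace transforms, and discrepancy.

Optimization transfer is surveyed by Lange et al. (2000). Smoothing followed by quadratic majorization is analyzed by Bissantz et al. (2009) and by Zhou and Cheng. Condition (1) also appears in the analysis of Newton's method with a fixed step. It is the relative smoothness assumption of Gower et al. (2019), and it follows from the Hessian stability of Karimireddy et al. (2018). These papers assume the condition for a given function. To our knowledge, its optimization over all approximations of a non-smooth function has not been studied.

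The theory of smoothing trades accuracy against an upper bound on the Hessian in a fixed norm (Nesterov, 2005; Beck and Teboulle, 2012; Samakhoana and Grimmer, 2025). Diakonikolas and Guzmán (2024) relate the error of randomized smoothing to the mean width of subdifferentials. An upper bound on the Hessian does not imply (1), as the Huber function shows. In one dimension, (1) bounds averages of $g''$ by its pointwise values, like Muckenhoupt's $A_1$ condition. Our mixing step is in the spirit of the construction of $A_1$ weights by Rubio de Francia (1984).

We take the self-concordance of log-Laplace transforms from Bubeck and Eldan (2015); see also Gopi et al. (2023). The facts that we need about the Wills functional are due to Hadwiger (1975) and McMullen (1991). Mourtada (2023) develops its role as a complexity measure.

The approximate characterizations of vector balancing constants are due to Dadush et al. (2018), building on Banaszczyk (1998). Our Lemma 6 uses a continuous version of the cell counting argument of Vershynin (2005). Testing the curvature of a convex function along a martingale goes back to Pisier (1975).

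## 3. Theoretical Derivations of the Surrogates

### 3.1 Notations and Preliminaries

The domain $D$ and the slope set $S$ are origin-symmetric convex bodies in $\mathbb R^n$. We write $\mathcal F(S)$ for the finite convex functions on $\mathbb R^n$ whose subgradients lie in $S$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

| Notation | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $B_q$, $q'$ | Euclidean norm, unit $l_q$ ball, conjugate exponent |
| $R$ | $\max\{\langle a,w\rangle: a\in S,\ w\in D\}$ |
| $\nabla^2g(w)[h]$ | $h^T\nabla^2g(w)h$ |
| $E_g(w,h)$ | $g(w+h)-g(w)-\langle\nabla g(w),h\rangle$ |
| $\Delta_g(w,h)$ | $g(w+h)+g(w-h)-2g(w)$ |
| $\omega(K)$ | $\mathbb E\max_{w\in K}\langle Z,w\rangle$, with $Z$ standard Gaussian |
| $W(K)$ | $(2\pi)^{-n/2}\int\exp(-\operatorname{dist}(x,K)^2/2)\,dx$ |

For smooth convex $g$, we have $\Delta_g(w,h)=E_g(w,h)+E_g(w,-h)$, and both terms are nonnegative.

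**Definition 1** A $(\mu,\kappa)$-surrogate for $f$ is a function $g\in C^\infty(\mathbb R^n)$ with $\nabla^2g\succ0$ that satisfies $f\le g\le f+\mu$ on $D$ and satisfies (1). Let $\kappa(f,D,\mu)$ be the infimum of the admissible $\kappa$, and put

$$\kappa^*(S,D,\mu)=\sup_{f\in\mathcal F(S)}\kappa(f,D,\mu).$$

**Definition 2** An $(s,N)$-local surrogate for $f$ is a function $g\in C^\infty(\mathbb R^n)$ with $\nabla^2g\succ0$ that satisfies $f\le g\le f+s$ on $3D$ and

$$\min\{\Delta_g(w,h),s\}\le N\,\nabla^2g(w)[h]\qquad(w,h\in\mathbb R^n).$$

Both notions are invariant under invertible linear changes of variables, which send $(S,D)$ to $(U^{-T}S,UD)$.

We use two published facts in this section.

**(F1)** A centered real log-concave random variable $X$ satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ (Bubeck and Eldan, 2015, Lemma 2).

**(F2)** For a convex body $K$, the Wills functional $W(K)$ equals $\sum_{k=0}^nV_k$, where the $V_k$ are the intrinsic volumes of $K/\sqrt{2\pi}$. Moreover, $V_1=\omega(K)$ and $V_k\le V_1^k/k!$ (Hadwiger, 1975; McMullen, 1991; see Mourtada, 2023).

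The sum $\sum_{k\le n}x^k/k!$ is at most $e^x$ and at most $e^n\max\{1,x/n\}^n$. Hence (F2) gives

$$\log W(K)\le\min\{\omega(K),\ n+n\log(1+\omega(K)/n)\}.\tag{2}$$

### 3.2 Local Surrogate from the Wills Functional

The following lemma is the main construction.

**Lemma 1** For every $f\in\mathcal F(B_2)$ and $s>0$, there is an $(s,N)$-local surrogate with

$$N=128\,\bigl(1+\log W(6D/s)\bigr).$$

Proof: Put $K=3D$, $\sigma=s/2$, $M=1+\log W(K/\sigma)\ge1$, and $\tau=\sigma/M$. We build the surrogate through its convex conjugate, in four steps.

*Step 1: A log-Laplace transform.* Define

$$V(x)=\min_{z\in K}\Big\{\frac{f(z)}\tau+\frac{\|x-z\|^2}{2\sigma^2}\Big\},\qquad \Psi(a)=\tau\log\int e^{\langle a,x\rangle/\tau-V(x)}\frac{dx}{(2\pi\sigma^2)^{n/2}}.$$

The function $V$ is convex and grows quadratically, so $\Psi$ is finite and smooth.

For $b\ne0$, let $\varphi(t)=\Psi(a+tb)/\tau$. Then $\varphi''$ and $\varphi'''$ are the second and third central moments of a linear functional under a log-concave density. By (F1), the function $(\varphi'')^{-1/2}$ is 1-Lipschitz. If $\varphi''(0)\le1$, it follows that $\varphi''(t)\ge\varphi''(0)/(1+t)^2$ for $t\ge0$. Since $\int_0^1(1-t)(1+t)^{-2}dt=1-\log2>1/4$, we obtain

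$$E_\Psi(a,b)\ge\tfrac14\nabla^2\Psi(a)[b]\qquad\text{whenever }\nabla^2\Psi(a)[b]\le\tau.\tag{3}$$

*Step 2: Removing a quadratic.* With $\theta=a/\tau$, we have

$$\langle\theta,x\rangle-\frac{\|x-z\|^2}{2\sigma^2}=\langle\theta,z\rangle-\frac{\|x-\sigma^2\theta-z\|^2}{2\sigma^2}+\frac{\sigma^2\|\theta\|^2}2 .$$

Translating $x$ by $\sigma^2\theta$ gives $\Psi(a)=\Phi_0(a)+\frac{\sigma M}2\|a\|^2$, where

$$\Phi_0(a)=\tau\log\int\exp\max_{z\in K}\Big\{\frac{\langle a,z\rangle-f(z)}\tau-\frac{\|x-z\|^2}{2\sigma^2}\Big\}\frac{dx}{(2\pi\sigma^2)^{n/2}}.$$

The exponent is convex in $a$ for each $x$. Hölder's inequality therefore shows that $\Phi_0$ is convex.

Let $F(a)=\max_{z\in K}\{\langle a,z\rangle-f(z)\}$. Fixing $z$ at a maximizer gives $\Phi_0\ge F$. Maximizing the two terms of the exponent separately gives $\Phi_0\le F+\tau\log W(K/\sigma)\le F+\sigma$.

Now let $\Phi=\Phi_0+\frac\sigma2\|\cdot\|^2$, and let $g$ be its conjugate. Since $\Phi$ is smooth and strongly convex, $g$ is smooth, and $\nabla^2g(w)=\nabla^2\Phi(a)^{-1}$ for $a=\nabla g(w)$.

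The conjugate of $F+\frac\sigma2\|\cdot\|^2$ is $w\mapsto\min_{z\in K}\{f(z)+\|w-z\|^2/(2\sigma)\}$. On $K$, this function lies between $f-\sigma/2$ and $f$, because $f$ is 1-Lipschitz. Hence

$$f-\tfrac32\sigma\le g\le f\quad\text{on }K.\tag{4}$$

*Step 3: Growth of $\Phi$.* With $u=\nabla^2\Phi(a)[b]/M$, we claim that

$$E_\Phi(a,b)\ge\tfrac18\min\{u,\sqrt{\sigma u}\}.\tag{5}$$

If $u\le4\sigma\|b\|^2$, then $E_\Phi(a,b)\ge\sigma\|b\|^2/2\ge u/8$.

Otherwise, put $v=\nabla^2\Psi(a)[b]$, so that $v\ge Mu>4\sigma M\|b\|^2$. Let $\alpha=\min\{1,\sqrt{\tau/v}\}$. By (3),

$$E_{\Phi_0}(a,\alpha b)\ge\alpha^2\Big(\frac v4-\frac{\sigma M\|b\|^2}2\Big)\ge\frac{\alpha^2v}8 .$$

Convexity of $\Phi_0$ then gives

$$E_\Phi(a,b)\ge E_{\Phi_0}(a,b)\ge\frac{E_{\Phi_0}(a,\alpha b)}\alpha\ge\tfrac18\min\{v,\sqrt{\tau v}\}.$$

Since $v\ge u$ and $\tau v\ge\sigma u$, this proves (5).

*Step 4: Duality.* Fix $w$ and $h$. Put $a=\nabla g(w)$ and $\rho=\sqrt{M\nabla^2g(w)[h]}$. By conjugacy,

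$$E_g(w,h)=\sup_b\{\langle b,h\rangle-E_\Phi(a,b)\}.$$

The Cauchy–Schwarz inequality gives $\langle b,h\rangle\le\rho\sqrt u$.

Suppose that $\rho^2\le\sigma/64$. By (5), the expression inside the supremum is nonpositive when $u\ge\sigma$. When $u\le\sigma$, it is at most $\rho\sqrt u-u/8\le2\rho^2$. The same holds for $-h$, so $\Delta_g(w,h)\le4\rho^2$.

If instead $\rho^2>\sigma/64$, then $s<128\rho^2$. In both cases $\min\{\Delta_g(w,h),s\}\le128\rho^2$. By (4), $g+\frac32\sigma$ is the required local surrogate. ■

### 3.3 Local Surrogate from Re-weighting

At coarse scales, a second construction can be better. It extends the diagonal re-weighting of Zhou and Cheng to non-separable penalizations. For $1<q\le2$, the function $\psi(y)=\|y\|^q/q$ satisfies, at every $y\neq0$,

$$\nabla^2\psi(y)[h]\ge(q-1)\|y\|^{q-2}\|h\|^2,\qquad E_\psi(y,h)\le\tfrac12\|y\|^{q-2}\|h\|^2.\tag{6}$$

The first inequality follows by differentiation, and the second from concavity of $t\mapsto t^{q/2}$.

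**Lemma 2** Let $1<q\le2$, $f\in\mathcal F(B_{q'})$, and $D\subset rB_q$. For every $s>0$, there is an $(s,N)$-local surrogate with

$$N=\frac{1+169\,r^2/s^2}{q-1}.$$

Proof: By scaling, assume $r=1$. Put $\sigma=s/13$. Mollification gives a smooth $\tilde f\in\mathcal F(B_{q'})$ with $|\tilde f-f|\le\sigma$. Define

$$y_i=\Big(n^{-1/q},\,w_i,\,\frac{w_i-z_i}\sigma\Big),\qquad G(w,z)=\tilde f(z)+\sigma\sum_i\psi(y_i),\qquad g(w)=\min_zG(w,z).$$

Taking $z=w$ gives $g\le\tilde f+10\sigma$ on $3B_q$. With $t=\|w-z\|_q/\sigma$, we also have

$$G(w,z)\ge\tilde f(w)+\sigma(t^q/q-t)\ge\tilde f(w)-\sigma.$$

Thus $f\le g+2\sigma\le f+s$ on $3D$.

The function $G$ is smooth, has a positive definite Hessian, and is coercive in $z$. Its minimizer $z(w)$ is therefore smooth, and so is $g$. Let $d_i=\|y_i\|^{q-2}$, evaluated at $z(w)$. By (6),

$$\nabla^2g(w)[h]=\min_k\nabla^2G(w,z(w))[(h,k)]\ge\sigma(q-1)\sum_id_ih_i^2 .$$

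We also have $\nabla g(w)=\nabla_wG(w,z(w))$ and $g(w+h)\le G(w+h,z(w))$. By (6) again,

$$E_g(w,h)\le\frac\sigma2(1+\sigma^{-2})\sum_id_ih_i^2.$$

Adding this bound for $h$ and $-h$ gives $\Delta_g(w,h)\le N\nabla^2g(w)[h]$. ■

### 3.4 Mixing Across Scales

We now combine local surrogates into a surrogate in the sense of Definition 1.

**Lemma 3** Let $f\in\mathcal F(S)$ and $0<\mu\le R$. Put $s_j=2^{j-1}\mu$ for $0\le j\le J$, where $J$ is the first index with $s_J\ge R$. If $f$ has an $(s_j,N_j)$-local surrogate $g_j$ for each $j$, then

$$\kappa(f,D,\mu)\le\frac{32}\mu\sum_{j=0}^Js_jN_j .$$

Proof: Let $M=\sum_js_jN_j/s_0$. Put $c_j=N_j/M$ for $j\ge1$, and $c_0=1-\sum_{j\ge1}c_j$. Since $\sum_jN_j\le M$, we have $c_0\ge N_0/M$. The convex combination $g=\sum_jc_jg_j$ satisfies

$$0\le g-f\le\sum_jc_js_j\le2s_0=\mu\quad\text{on }D.$$

Fix $w,w+h\in D$. Then $h\in2D$ and $w-h\in3D$. Write $x=\Delta_f(w,h)$, $\Delta_j=\Delta_{g_j}(w,h)$, and $H=\nabla^2g(w)[h]$. We have $x\le4R$ and $|\Delta_j-x|\le2s_j$. Since $N_j\le Mc_j$, we also have

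$$\min\{\Delta_j,s_j\}\le N_j\nabla^2g_j(w)[h]\le MH.\tag{7}$$

If $s_j\ge x/3$, then $\Delta_j\le5s_j$, so (7) gives $\Delta_j\le5MH$.

If $s_j<x/3$, let $i$ be the largest index with $s_i<x/3$. Then $x\le6s_i$. This follows from maximality when $i<J$, and from $x\le4R$ when $i=J$. Moreover, $\Delta_i\ge x-2s_i>s_i$, so (7) gives $s_i\le MH$. Hence

$$\Delta_j\le x+2s_j\le8s_i\le8MH.$$

Averaging over $j$ gives $E_g(w,h)\le\Delta_g(w,h)\le8MH$. This is (1) with $\kappa=16M$. ■

### 3.5 Upper Bound by the Gaussian Width

**Theorem 1** Let $r=\max_{w\in D}\|w\|$ and $\omega=\omega(D)$. For $0<\mu\le r$,

$$\kappa^*(B_2,D,\mu)\lesssim\frac\omega\mu\,\log\Big(2\min\Big\{\frac r\mu,\frac{nr^2}{\omega^2}\Big\}\Big)\lesssim\frac{\omega\log(2n)}\mu .$$

Proof: We have $\sqrt{2/\pi}\,r\le\omega\le r\sqrt n$, which gives the second inequality. For the first, apply Lemma 3 with $R=r$, so that all scales satisfy $s_j<2r$.

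By Lemma 1 and (2), every scale admits $s_jN_j\le128(s_j+6\omega)\lesssim\omega$. There are $O(\log(2r/\mu))$ scales, which gives the first term of the minimum.

For the second term, we divide the scales into three groups.

- For $s_j\le\omega/n$, Lemma 1 and (2) give $s_jN_j\lesssim ns_j\log(2\omega/(ns_j))$. These terms sum to $O(\omega)$.
- For $s_j\ge r^2/\omega$, Lemma 2 with $q=2$ gives $s_jN_j\lesssim r^2/s_j$. These terms also sum to $O(\omega)$.
- At most $1+\log_2(nr^2/\omega^2)$ scales remain, and each contributes $O(\omega)$. ■

**Corollary 1** For every pair $(S,D)$ and $0<\mu\le R$, we have $\kappa^*(S,D,\mu)\lesssim nR/\mu$.

Proof: By John's theorem, we may change variables so that $n^{-1/2}B_2\subset S\subset B_2$. Then $R\le r\le R\sqrt n$. Since $t\log(2/t^2)$ is bounded on $(0,1]$, we have $\omega\log(2nr^2/\omega^2)\lesssim r\sqrt n\le nR$. Apply Theorem 1. ■

Theorem 3 below shows that the cube attains this bound.

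## 4. Lower Bounds, Vector Balancing, and Convergence Rate

### 4.1 Martingales in a Flat Region

Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs. Starting from a fixed $w_0$, let $w_j=w_{j-1}+\varepsilon_jd_j$, where $d_j$ depends only on the earlier signs.

**Lemma 4** Suppose that $f(w_m)=f(w_0)$ for all choices of signs. Let $t>0$ and $\beta_1,\dots,\beta_m\ge4\mu$ be constants. Suppose that every $x$ in the segment $[w_{j-1}-d_j,\,w_{j-1}+d_j]$ satisfies

$$x\pm td_j\in D,\qquad\Delta_f(x,td_j)\ge\beta_j .$$

Then $\kappa(f,D,\mu)\ge\sum_j\beta_j/(4t^2\mu)$.

Proof: Let $g$ be a $(\mu,\kappa)$-surrogate. On the $j$-th segment,

$$\beta_j/2\le\Delta_f(x,td_j)-2\mu\le\Delta_g(x,td_j)\le\kappa t^2\,\nabla^2g(x)[d_j].$$

The conditional mean of $g(w_j)-g(w_{j-1})$ equals $\frac12\Delta_g(w_{j-1},d_j)$, which is therefore at least $\beta_j/(4\kappa t^2)$. Summing over $j$ gives

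$$\frac{\sum_j\beta_j}{4\kappa t^2}\le\mathbb Eg(w_m)-g(w_0)\le\mu .\qquad■$$

**Lemma 5** Let $T$ be an $m\times n$ matrix with rows in $S$ such that $TD\supset[-\delta,\delta]^m$. If $\mu\le\delta/4$, then $\kappa^*(S,D,\mu)\ge m\delta/(36\mu)$.

Proof: Take $f(w)=\max\{\|Tw\|_\infty,\delta/4\}$, which belongs to $\mathcal F(S)$. For each sign vector $\varepsilon$, choose $z(\varepsilon)\in D$ with $Tz(\varepsilon)=\delta\varepsilon$. Let

$$w_j=\tfrac14\,\mathbb E[z(\varepsilon)\mid\varepsilon_1,\dots,\varepsilon_j].$$

The segments of Lemma 4 lie in $D/4$. Each $d_j$ is half the difference of two points of $D/4$, so $d_j\in D/4$. Also, $Td_j=\frac\delta4e_j$.

On the $j$-th segment, we have $f(x)=\delta/4$ and $x\pm3d_j\in D$. The $j$-th row of $T$ gives $f(x+3d_j)+f(x-3d_j)\ge3\delta/2$. Lemma 4 applies with $t=3$ and $\beta_j=\delta$. ■

### 4.2 From Volume to Cubes

Define

$$\nu=\max\ k\,\operatorname{vol}_k(TD)^{1/k},$$

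where the maximum is over $1\le k\le n$ and all $k\times n$ matrices $T$ with rows in $S$. The case $k=1$ gives $\nu\ge2R$.

**Lemma 6** There is an $m\times n$ matrix $T$ with rows in $S$ such that $TD\supset[-\delta,\delta]^m$, where $m\delta\ge\nu/36$ and $\delta\ge R/(9n)$.

Proof: Let $K\subset\mathbb R^k$ be compact and convex. For $I\subset\{1,\dots,k\}$, let $P_I$ be the coordinate projection, and put

$$K_I=\{z\in\mathbb R^I: z+[0,1]^I\subset P_IK\}.$$

A nonempty zero-dimensional set has volume 1. We first prove by induction on $k$ that

$$\operatorname{vol}K\le\sum_I\operatorname{vol}K_I.\tag{8}$$

The case $k=0$ is trivial. For the induction step, apply (8) to each slice of $K$ with fixed last coordinate, and integrate. This gives $\operatorname{vol}K\le\sum_{I\subset\{1,\dots,k-1\}}\operatorname{vol}Q_I$, where

$$Q_I=\{(z,t):(z+[0,1]^I)\times\{t\}\subset P_{I\cup\{k\}}K\}.$$

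The fiber of $Q_I$ over $z$ is an interval, and it is empty unless $z\in K_I$. If its length is $l$, then the fiber of $K_{I\cup\{k\}}$ over $z$ has length $\max\{l-1,0\}$. Hence $\operatorname{vol}Q_I\le\operatorname{vol}K_I+\operatorname{vol}K_{I\cup\{k\}}$, which proves (8).

Now let $(k,T_0)$ attain $\nu$, and put $K=(9k/\nu)T_0D$. Then $\operatorname{vol}K=9^k$. By maximality, $\operatorname{vol}K_I\le\operatorname{vol}P_IK\le(9k/j)^j$ when $|I|=j\ge1$. Note that $(k/j)^j\le e^{k/e}$.

If $K_I$ were empty for all $|I|>k/2$, then (8) would give $9^k\le2^k3^ke^{k/e}<8.7^k$, which is false. So some $I$ of size $m>k/2$ has $K_I\neq\emptyset$.

Let $T$ consist of the rows of $T_0$ indexed by $I$. Then $TD$ contains an axis-parallel cube of side $\nu/(9k)$. By symmetry and convexity, it also contains the centered cube of that side. Take $\delta=\nu/(18k)$. ■

### 4.3 Characterization by Vector Balancing

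The vector balancing constant $\operatorname{vb}(S,D)$ is the least number $\beta$ with the following property. Every finite sequence $b_1,b_2,\ldots\in S$ admits signs $\varepsilon_i$ such that

$$\max_{w\in D}\Big\langle\sum_i\varepsilon_ib_i,\,w\Big\rangle\le\beta.$$

In the usual terminology, this is the constant from $S$ to the polar body $D^\circ$. We use three published results.

**(F3)** There is an invertible $U$ with $U^{-T}S\subset B_2$ and $\omega(UD)\lesssim\log^{5/2}(2n)\operatorname{vb}(S,D)$. This is the tightness of the factorization bound in Dadush et al. (2018).

**(F4)** We have $\operatorname{vb}(S,D)\lesssim\log(2n)\,\sup\operatorname{vol}_k\{x\in\mathbb R^k:\sum_ix_ib_i\in D^\circ\}^{-1/k}$, where the supremum is over $k\le n$ and linearly independent $b_1,\dots,b_k\in S$. This is the tightness of the volume lower bound in the same paper.

**(F5)** Every symmetric convex body $K\subset\mathbb R^k$ satisfies $(\operatorname{vol}K\operatorname{vol}K^\circ)^{1/k}\gtrsim1/k$ (Bourgain and Milman, 1987).

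**Theorem 2** For every pair $(S,D)$ and $0<\mu\le R/(36n)$,

$$\frac1{\log(2n)}\cdot\frac{\operatorname{vb}(S,D)}\mu\ \lesssim\ \kappa^*(S,D,\mu)\ \lesssim\ \log^{7/2}(2n)\cdot\frac{\operatorname{vb}(S,D)}\mu .$$

The upper bound holds for all $\mu\le R$.

Proof: For the upper bound, change variables as in (F3). The new domain has Euclidean radius at least $R$, so Theorem 1 applies.

For the lower bound, Lemmas 5 and 6 give $\kappa^*\ge\nu/(1296\mu)$. If $T$ has rows $b_1,\dots,b_k$, then the set in (F4) is $(TD)^\circ$. Thus (F4) and (F5) give $\operatorname{vb}(S,D)\lesssim\nu\log(2n)$. ■

For $S=B_2$ and $D=B_1$, both $\omega(D)$ and $\operatorname{vb}(S,D)$ are $O(\sqrt{\log(2n)})$, the latter by Banaszczyk (1998). The next result therefore shows that neither Theorem 1 nor Theorem 2 holds without a logarithmic factor.

**Proposition 1** If $n=2^l$ and $\mu\le1/(4n)$, then $\kappa^*(B_2,B_1,\mu)\ge l/(72\mu)$.

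Proof: Take $f(w)=\max\{0,-w_1,\dots,-w_n\}$. Start with mass $1/(4n)$ on each coordinate, and run a knockout tournament with $l$ rounds. A match between coordinates $i$ and $i'$, each of mass $a$, is the step $d=a(e_i-e_{i'})$.

On the corresponding segment, we have $f(x)=0$, $\|x\|_1=1/4$, and $x_i+x_{i'}=2a$. Since $a\le1/8$, the points $x\pm3d$ lie in $B_1$. Moreover,

$$\Delta_f(x,3d)\ge(3a-x_{i'})+(3a-x_i)=4a\ge4\mu.$$

The numbers $4a$ sum to $1/2$ in each round. Apply Lemma 4 with $t=3$. ■

### 4.4 Convergence Rate

Let $g$ be a $(\mu,\kappa)$-surrogate, and let $\hat w$ minimize $C(w)=\frac12\|y-Aw\|^2+\lambda g(w)$ over $D$. Then $\hat w$ solves the original problem to within $\lambda\mu$. A GIP step from $w$ minimizes over $v\in D$ the loss plus $\lambda$ times the right side of (1).

**Proposition 2** If $\hat w$ is interior to $D$, then the Jacobian of the GIP step at $\hat w$ has spectral radius at most $1-1/\kappa$. Equality holds if $A$ has a nonzero null vector.

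Proof: Near $\hat w$, the step is $w\mapsto w-(A^TA+\lambda\kappa\nabla^2g(w))^{-1}\nabla C(w)$. Put $H=\nabla^2g(\hat w)$. Since $\nabla C(\hat w)=0$, the Jacobian is $\lambda(\kappa-1)(A^TA+\lambda\kappa H)^{-1}H$. Its eigenvalues are the stationary values of

$$\frac{\lambda(\kappa-1)\,h^THh}{\|Ah\|^2+\lambda\kappa\,h^THh}.$$

Inequality (1) forces $\kappa\ge1$. The quotient therefore lies in $[0,1-1/\kappa]$, and it equals $1-1/\kappa$ when $Ah=0$. ■

Theorem 2 thus describes the best trade-off between accuracy and asymptotic linear rate for the double-layer transfer on under-determined problems.

## 5. Applications to $l_q$ Geometry

### 5.1 Lipschitz Penalizations on the $l_q$ Ball

Write $\kappa_q=\kappa^*(B_{q'},B_q,\mu)$. This is the optimal factor on $B_q$ for convex functions that are 1-Lipschitz in the $l_q$ norm.

**Theorem 3** Let $0<\mu\le1/4$. For $2\le q\le\infty$,

$$\kappa_q\asymp\min\Big\{\frac{n^{1-1/q}}\mu,\ \frac{n^{1-2/q}}{\mu^2}\Big\}.$$

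For $1\le q\le2$, with $\theta=\min\{1/(q-1),\,1+\log n\}$,

$$\min\Big\{\frac{\sqrt n}\mu,\frac1{\mu^2}\Big\}\lesssim\kappa_q\lesssim\min\Big\{\frac{\sqrt{\theta n}}\mu,\frac\theta{\mu^2}\Big\}.$$

Proof: We prove the four bounds in turn.

*Step 1: Upper bound for $q\ge2$.* Here $B_{q'}\subset B_2$, the Euclidean radius of $B_q$ is $r=n^{1/2-1/q}$, and $\omega(B_q)\asymp r\sqrt n$. Theorem 1 gives the first term. Lemma 2 with exponent 2, followed by Lemma 3, gives $O(r^2/\mu^2)$.

*Step 2: Lower bound for $q\ge2$.* Put $\delta=n^{-1/q}$. If $\mu\le\delta/4$, apply Lemma 5 with $T=I$.

Otherwise, take $f(w)=\max\{\|w\|_\infty,\delta/4\}$, $w_0=0$, $d_j=\frac\delta4e_j$, and $t=12\mu/\delta$. On each segment,

$$\|x\pm td_j\|_q\le\tfrac14+3\mu\le1,\qquad\Delta_f(x,td_j)\ge6\mu-\delta/2\ge4\mu.$$

Lemma 4 gives $\kappa_q\ge n\delta^2/(144\mu^2)$.

*Step 3: Upper bound for $q\le2$.* Put $p=1+1/\theta$, so that $q\le p\le2$ and $n^{1/q-1/p}\le e$. Then $B_q\subset B_p$, and $f/e$ is 1-Lipschitz in $l_p$. Lemma 2 gives $N_j\lesssim\theta/s_j^2$, and Lemma 3 gives $O(\theta/\mu^2)$.

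The change of variables $w\mapsto n^{1/q-1/2}w$ puts the slopes in $B_2$. Since $p'=1+\theta$, the new domain has Gaussian width

$$n^{1/q-1/2}\,\mathbb E\|Z\|_{q'}\le e\,n^{1/p-1/2}\,\mathbb E\|Z\|_{p'}\lesssim\sqrt{\theta n}.$$

Put $s_*=\sqrt{\theta/n}$. Lemma 1 and (2) give $N_j\lesssim n\log(2+s_*/s_j)$. Use this estimate for $s_j\le s_*$ and the previous one for $s_j>s_*$. Then

$$\sum_js_jN_j\lesssim ns_*+\theta/s_*=2\sqrt{\theta n},$$

and Lemma 3 gives the other term.

*Step 4: Lower bound for $q\le2$.* Let $k$ be the largest power of two not exceeding $\min\{n,(4\mu)^{-2}\}$. Let $H$ be a Hadamard matrix of order $k$, and let $T=k^{-1/q'}H$ act on the first $k$ coordinates. Its rows lie in $B_{q'}$.

For $\|y\|_\infty\le k^{-1/2}$, the vector $x=k^{1/q'-1}H^Ty$ satisfies $Tx=y$ and $\|x\|_q\le k^{1/q-1/2}\|x\|\le1$. Lemma 5 with $\delta=k^{-1/2}$ gives $\kappa_q\ge\sqrt k/(36\mu)$. ■

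For comparison, the classical bound of Section 1.2 is $n^{2/q-1}/\mu^2$ when $q\le2$. For $q<2$, Theorem 3 improves its dependence on both the dimension and the accuracy.

### 5.2 The Lasso

For the lasso, no smooth convex function improves on the $l_q$ family by more than a constant factor, even if it is non-separable.

**Theorem 4** For $n\ge2$ and $0<\mu\le1/4$,

$$\frac{\lfloor\log_2n\rfloor}{36\mu}\le\kappa(\|\cdot\|_1,B_1,\mu)\le\frac{2(1+\log n)}\mu .$$

The upper bound is achieved by a dampened $l_q$ penalization with $\kappa=1/(q-1)$.

Proof: Let $q=1+\mu/(2+2\log n)$, choose $\xi>0$ with $n\xi^q\le\mu/2$, and put

$$g(w)=\frac\mu2+\sum_i(w_i^2+\xi^2)^{q/2}.$$

By (6), applied to $y=(w_i,\xi)$, inequality (1) holds with $\kappa=1/(q-1)$. On $B_1$,

$$0\le\sum_i(|w_i|-|w_i|^q)\le(q-1)\sum_i|w_i|\log\frac1{|w_i|}\le\frac\mu2 .$$

Hence $\|w\|_1\le g(w)\le\|w\|_1+\mu$ there.

For the lower bound, put $m=\lfloor\log_2n\rfloor$. Start the martingale with mass $1/4$ spread evenly over $2^m$ coordinates. Let $d_j$ equal $w_{j-1}$ on one half of its support and $-w_{j-1}$ on the other half. On each segment, $\|x\|_1=\|d_j\|_1=1/4$. Therefore $x\pm3d_j\in B_1$, and

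$$\Delta_f(x,3d_j)\ge6\|d_j\|_1-2\|x\|_1=1.$$

Apply Lemma 4 with $t=3$ and $\beta_j=1$. ■

## 6. Discussions and Conclusion

The factor in the double-layer optimization transfer can be taken of order $1/\mu$ for every Lipschitz convex penalization. Its worst-case coefficient is a vector balancing constant, up to logarithmic factors in the dimension. For $l_q$ geometry with $q>1$, and for the lasso, the upper and lower bounds match up to constants.

Three questions remain open. First, the powers of $\log n$ in Theorem 2 are probably not optimal, although Proposition 1 shows that they cannot all be removed. Second, for $q=1$ and small $\mu$, Theorem 3 leaves a gap of $\sqrt{\log n}$. The theorem of Spencer (1985) suggests that the answer is $\sqrt n/\mu$. Third, our results concern the existence of surrogates and the asymptotic rate. We have not bounded the total number of iterations or the cost of evaluating the integral in Lemma 1.

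## References

W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 12, 1998.

A. Beck and M. Teboulle. Smoothing and first order methods: a unified framework. *SIAM Journal on Optimization*, 22, 2012.

N. Bissantz, L. Dümbgen, A. Munk, and B. Stratmann. Convergence analysis of generalized iteratively reweighted least squares algorithms on convex function spaces. *SIAM Journal on Optimization*, 19, 2009.

J. Bourgain and V. D. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Inventiones Mathematicae*, 88, 1987.

S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587, 2015.

D. Dadush, A. Nikolov, K. Talwar, and N. Tomczak-Jaegermann. Balancing vectors in any norm. In *FOCS*, 2018.

J. Diakonikolas and C. Guzmán. Optimization on a finer scale: bounded local subgradient variation perspective. arXiv:2403.16317, 2024.

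S. Gopi, Y. T. Lee, D. Liu, R. Shen, and K. Tian. Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler. In *COLT*, 2023.

R. M. Gower, D. Kovalev, F. Lieder, and P. Richtárik. RSN: randomized subspace Newton. In *NeurIPS*, 2019.

H. Hadwiger. Das Wills'sche Funktional. *Monatshefte für Mathematik*, 79, 1975.

S. P. Karimireddy, S. U. Stich, and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

K. Lange, D. R. Hunter, and I. Yang. Optimization transfer using surrogate objective functions. *Journal of Computational and Graphical Statistics*, 9, 2000.

P. McMullen. Inequalities between intrinsic volumes. *Monatshefte für Mathematik*, 111, 1991.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

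G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20, 1975.

J. L. Rubio de Francia. Factorization theory and $A_p$ weights. *American Journal of Mathematics*, 106, 1984.

T. Samakhoana and B. Grimmer. The optimal smoothings of sublinear functions and convex cones. arXiv:2508.06681, 2025.

J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289, 1985.

R. Vershynin. Integer cells in convex sets. *Advances in Mathematics*, 197, 2005.

H. Zhou and Q. Cheng. Optimization transfer and projective scaling strategy for $l_p$ loss with convex penalizations. Manuscript, Southern Illinois University Carbondale.
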